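\documentclass[leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}_D}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\lP}{\lambda_{\Phi}}
\newcommand{\LP}{\Lambda_{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blk}{\operatorname{blkdiag}}

\title{Eigenvalue bounds from analysis error variances for a block diagonal preconditioner in weak-constraint 4D-Var}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak-constraint four-dimensional variational data assimilation leads to saddle point systems. Tabeart and Pearson studied a block diagonal preconditioner for these systems which discards every $k$th model block. Their eigenvalue bounds involve a covariance condition number, together with constants that can deteriorate exponentially with the length of the assimilation window. We prove new bounds for the same preconditioner, assuming only that the covariance matrices and their approximations are positive definite. Apart from the quality of these approximations, the bounds involve two numbers: the largest ratio $c$ of analysis error variance to model error variance at the discarded steps, and a growth factor $\Gamma$ measured over $k$ steps. The preconditioned Schur complement has its spectrum in $[\theta(c),(1+\sqrt\Gamma)^2]$, where $\theta$ is explicit and $\theta(c)\ge1/(1+2c+4c^2)$. For $k\ge2$ each endpoint is the best possible function of its argument. Conversely, in every problem the smallest eigenvalue is at most $1/c$ and the largest is at least $1+\Gamma$. For covariance approximations of fixed quality, the saddle point spectrum therefore stays bounded and away from zero exactly when $c$ and $\Gamma$ stay bounded. For time-invariant problems with fixed $k$ and a growing window, this condition is detectability, and it gives a MINRES iteration bound independent of the window length, even for unstable and partially observed models.
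\end{abstract}

\section{Introduction}

Numerical weather prediction and many other applications estimate the trajectory of a dynamical system from a prior, an imperfect model and noisy observations. Let $x_i\in\mathbb{R}^s$ be the state at time $i=0,\dots,N$. Weak-constraint four-dimensional variational assimilation (4D-Var) \cite{Tremolet} minimises
\begin{equation}\label{eq:cost}
\|x_0-x_b\|^2_{B^{-1}}+\sum_{i=0}^N\|y_i-\mathcal{H}_i(x_i)\|^2_{R_i^{-1}}+\sum_{i=1}^N\|x_i-\mathcal{M}_i(x_{i-1})\|^2_{Q_i^{-1}}.
\end{equation}
Here $x_b$ is the background, $y_i\in\mathbb{R}^p$ are the observations, and $\mathcal{H}_i$ and $\mathcal{M}_i$ are the observation and model operators. The matrices $B$, $R_i$ and $Q_i$ are the background, observation and model error covariances.

Each linearisation of \eqref{eq:cost} can be written as a saddle point system, whose matrix can be applied in parallel across time \cite{FG,HTH}. Parallelism matters most for long windows, which are also of interest for the quality of the analysis \cite{FTATP}. Tabeart and Pearson \cite{TP} introduced a preconditioner that keeps the model within groups of $k$ consecutive times and drops the coupling between groups. Their main theorem encloses the spectrum of the preconditioned matrix in three intervals. As they point out, it can be very weak when the background and model error covariances are ill-conditioned. It also estimates the model and observation terms separately, so it cannot reflect the fact that observations control growing modes. In Section~\ref{sec:long} we give a two-variable example where its bounds deteriorate exponentially in $N$, although the spectrum stays bounded and away from zero.

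Several other spectral results are available. Gratton et al.\ \cite{GGST} bound the preconditioned model term using the same covariance condition number. Palitta and Tabeart \cite{PT} treat a time-independent approximation of the model, with an upper bound that grows with $N$. Dau\v{z}ickait\.{e} et al.\ \cite{DLSV} study the unpreconditioned saddle point matrices, and Aravkin et al.\ \cite{ABBP} the unpreconditioned model term. General bounds for block diagonal preconditioners \cite{AN,Notay,BMPP,BB} take spectral information on Schur complements as an input, and that input is what is missing here. Closest in spirit is the work of Shin and Zavala \cite{SZ}. They show that uniform observability and uniformly bounded system matrices give a horizon-independent lower bound for the reduced Hessian of a dynamic optimisation problem. That condition is a sufficient one, the constant is not explicit, and no preconditioner is involved.

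In this paper we show that the distance of the spectrum from zero is governed by the analysis error variance at single times. Our bounds hold for arbitrary linearised model and observation operators, and the variance condition is necessary as well as sufficient. To our knowledge these results, and the optimal constant in them, are new. Section~\ref{sec:back} fixes the notation and states the theorem of \cite{TP}. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:opt} proves the optimality of its endpoints. Section~\ref{sec:Lhat} quantifies the effect of $k$, and gives a bound, not claimed to be optimal, for any invertible approximation of the model term. In Section~\ref{sec:long} we deduce results for MINRES and for long windows, and we conclude in Section~\ref{sec:conc}.

\section{Background}\label{sec:back}

\subsection{Data assimilation}

Let $M_i$ and $H_i$ be the linearised model and observation operators. Put $Q_0=B$ and $n=(N+1)s$, and define
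\[
D=\blk(Q_0,\dots,Q_N),\qquad R=\blk(R_0,\dots,R_N),\qquad H=\blk(H_0,\dots,H_N).
\]
We assume throughout that $D$ and $R$ are symmetric positive definite. The matrix $L\in\mathbb{R}^{n\times n}$ is given by $(Lx)_0=x_0$ and $(Lx)_i=x_i-M_ix_{i-1}$ for $i\ge1$. The saddle point matrix is
\[
\cA=\begin{pmatrix}D&0&L\\0&R&H\\L^\top&H^\top&0\end{pmatrix}
=\begin{pmatrix}\Phi&\Psi^\top\\\Psi&0\end{pmatrix},\qquad
\Phi=\blk(D,R),\quad \Psi=\begin{pmatrix}L^\top&H^\top\end{pmatrix},
\]
and its negative Schur complement is
\[
S=\Psi\Phi^{-1}\Psi^\top=L^\top D^{-1}L+H^\top R^{-1}H.
\]
For the linearised problem, $S^{-1}$ is the posterior covariance of the whole trajectory. Its $i$th diagonal block $\Sigma_i\in\mathbb{R}^{s\times s}$ is the \emph{analysis error covariance} at time $i$. Unlabelled norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order.

\subsection{The block diagonal preconditioner and existing bounds}

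We consider
\[
\cP=\blk(\hPhi,\hS),\qquad \hPhi=\blk(\widehat D,\widehat R),\qquad \hS=\hL^\top D^{-1}\hL,
\]
where $\hL$ is invertible and $\hPhi$ is symmetric positive definite, with $\lambda(\hPhi^{-1}\Phi)\subset[\lP,\LP]$ and $\lP>0$. The eigenvalues of $\hS^{-1}S$ are denoted by $\sigma_1\le\dots\le\sigma_n$.

For $1\le k\le N$, let $m=\lfloor N/k\rfloor$, and call $\cC=\{k,2k,\dots,mk\}$ the set of \emph{cuts}. The approximation $L_M(k)$ of \cite{TP} is obtained from $L$ by replacing $M_i$ with zero for $i\in\cC$. It is block diagonal with respect to \emph{groups} of at most $k$ consecutive times, which begin at $0$ and at the cuts. The case $k=1$ is the common choice $\hL=I$.

Suppose that $\lambda((L^\top D^{-1}L)^{-1}S)\subset[\lambda_S,\Lambda_S]$ and $\lambda((\hL^\top\hL)^{-1}L^\top L)\subset[\lambda_L,\Lambda_L]$, with positive endpoints. The proof of \cite[Theorem 1]{TP} shows that
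\begin{equation}\label{eq:oldS}
\phi_-:=\frac{\lambda_S\lambda_L}{\kappa(D)}\le\sigma_1\le\sigma_n\le\Lambda_S\Lambda_L\,\kappa(D)=:\phi_+,
\end{equation}
where $\kappa(D)$ is the condition number of $D$. The theorem itself states that $\lambda(\cP^{-1}\cA)$ is contained in
\begin{equation}\label{eq:old}
\begin{aligned}
&\left[\tfrac12\Bigl(\lP-\sqrt{\lP^2+4\LP\phi_+}\Bigr),\ \tfrac12\Bigl(\LP-\sqrt{\LP^2+4\lP\phi_-}\Bigr)\right]\cup[\lP,\LP]\\
&\qquad\cup\left[\tfrac12\Bigl(\lP+\sqrt{\lP^2+4\lP\phi_-}\Bigr),\ \tfrac12\Bigl(\LP+\sqrt{\LP^2+4\LP\phi_+}\Bigr)\right].
\end{aligned}
\end{equation}

\section{Eigenvalue bounds for the block diagonal preconditioner}\label{sec:main}

\subsection{The quantities in the bounds}

\begin{mydef}\label{def:cG}
Let $\hL=L_M(k)$. Let $c_1\ge\dots\ge c_{ms}>0$ be the eigenvalues of all the matrices $Q_i^{-1}\Sigma_i$, $i\in\cC$, listed together, and set $c_j=0$ for $j>ms$. Let
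\[
E=\hL-L,\qquad W=E^\top D^{-1}E+H^\top R^{-1}H,
\]
and let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $\hS^{-1}W$. We write
\[
c=c_1=\max_{i\in\cC}\lambda_{\max}(Q_i^{-1}\Sigma_i),\qquad \Gamma=\gamma_n.
\]
\end{mydef}

Both $\hS$ and $W$ are block diagonal with respect to the groups. Hence $\Gamma$ is a maximum of local quantities, each involving at most $k$ model steps. The number $c$ involves the covariance at only one time at once. Section~\ref{sec:long} gives a priori estimates of both numbers.

\begin{mydef}\label{def:theta}
For $r>1$ let
\[
f=f(r)=\min\left\{r,\ \frac{(1+r)^2}{1+r+r^2}\right\}\in(1,\tfrac43).
\]
Given $c>0$, determine $r>1$, and then $\theta(c)$, from
\begin{equation}\label{eq:theta}
\frac1c=f\Bigl(r-\frac1r\Bigr),\qquad \theta(c)=\frac{(r-1)^2}{1+r^2-rf}.
\end{equation}
Set $\theta(0)=1$.
\end{mydef}

Let $\varpi=1.3247\ldots$ be the real root of $\varpi^3=\varpi+1$.

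\begin{lem}\label{lem:theta}
The function $\theta$ is well defined, continuous and decreasing, and
\[
\theta(c)=\bigl(\sqrt{1+1/c}-1\bigr)^2\quad\text{for }c\ge\varpi,\qquad
\theta(c)\ge\frac1{1+2c+4c^2}\quad\text{for all }c\ge0.
\]
\end{lem}

\begin{proof}
With $v=r+1/r$ we have
\[
f\,(r-1/r)=\min\bigl\{r^2-1,\ (v+2)^{3/2}(v-2)^{1/2}/(v+1)\bigr\}.
\]
Both expressions increase continuously from $0$ to $\infty$. For the second, the logarithmic derivative in $v$ exceeds $2/(v+2)-1/(v+1)>0$. So $r$ is well defined, and it decreases continuously with $c$.

We have $f=r$ exactly when $r\le\varpi$, which is equivalent to $c\ge1/(\varpi^2-1)=\varpi$. In this case $r^2=1+1/c$ and $\theta=(r-1)^2$. Otherwise $\theta=1-v/(v^2-2)$. Both formulas increase with $r$, and the second tends to $1$.

Finally, $\theta=\tau/(1+\tau)$, where
\begin{equation}\label{eq:tau}
\tau=\frac{(r-1)^2}{r(2-f)}.
\end{equation}
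Put $d=f(r-1)^2/r=\tau f(2-f)\le\tau$. Then $1/c=d+2\sqrt{df/r}\le\tau+2\sqrt\tau$. Hence $1/\tau\le c(\sqrt c+\sqrt{1+c})^2\le2c+4c^2$.
\end{proof}

\subsection{Reduction to the Schur complement}

For $a,\sigma>0$ let
\[
\omega(a,\sigma)=\tfrac12\bigl(\sqrt{a^2+4a\sigma}-a\bigr).
\]
This is the positive root of $t(1+t/a)=\sigma$. It increases with both arguments, and $\omega(a,\sigma)\le\min\{\sigma,\sqrt{a\sigma}\}$. Define
\[
\cI(\sigma_-,\sigma_+)=[-\omega(\LP,\sigma_+),-\omega(\lP,\sigma_-)]\ \cup\ [\lP,\LP]\ \cup\ [\lP+\omega(\lP,\sigma_-),\ \LP+\omega(\LP,\sigma_+)].
\]
Estimates of the following kind are known for general saddle point matrices \cite{AN,Notay}. We include a proof of the form that we need.

\begin{lem}\label{lem:saddle}
For any invertible $\hL$, the matrix $\cP^{-1}\cA$ has real eigenvalues. Exactly $n$ of them, $-t_n\le\dots\le-t_1$, are negative, and
\[
\omega(\lP,\sigma_j)\le t_j\le\omega(\LP,\sigma_j),\qquad \lambda(\cP^{-1}\cA)\subset\cI(\sigma_1,\sigma_n).
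\]
If $\hPhi=\Phi/a$, then $a$, $-\omega(a,\sigma_j)$ and $a+\omega(a,\sigma_j)$ are eigenvalues.
\end{lem}

\begin{proof}
The eigenvalues are real because $\cA$ is symmetric and $\cP$ is positive definite. Let $t\ge0$. By Sylvester's law of inertia, the number of eigenvalues below $-t$ equals the number of negative eigenvalues of $\cA+t\cP$. This in turn equals the number of negative eigenvalues of $Z(t)=t\hS-\Psi(\Phi+t\hPhi)^{-1}\Psi^\top$. Since $\Phi/\LP\preceq\hPhi\preceq\Phi/\lP$,
\[
t\hS-\frac{S}{1+t/\LP}\preceq Z(t)\preceq t\hS-\frac{S}{1+t/\lP}.
\]
The number in question therefore lies between $\#\{j:\omega(\lP,\sigma_j)>t\}$ and $\#\{j:\omega(\LP,\sigma_j)>t\}$. This proves the claims on negative eigenvalues.

If $0\le\lambda<\lP$, the leading block of $\cA-\lambda\cP$ is positive definite and its Schur complement is negative definite, so $\lambda$ is not an eigenvalue. A number $\lambda>\LP$ is an eigenvalue exactly when $\lambda\hS x=\Psi(\lambda\hPhi-\Phi)^{-1}\Psi^\top x$ for some $x\ne0$. This implies $\lambda(\lambda/\LP-1)\le\sigma_n$ and $\lambda(\lambda/\lP-1)\ge\sigma_1$, which gives the third interval.

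If $\hPhi=\Phi/a$, we may take $\lP=\LP=a$, and these calculations give the eigenvalues $-\omega(a,\sigma_j)$ and $a+\omega(a,\sigma_j)$. A non-zero vector in the kernel of $\Psi$ gives the eigenvalue $a$.
\end{proof}

\subsection{Information from the past and from the future}\label{sec:info}

Replace $L$, $\hL$ and $H$ by $D^{-1/2}LD^{1/2}$, $D^{-1/2}\hL D^{1/2}$ and $R^{-1/2}HD^{1/2}$, and replace $D$ and $R$ by identity matrices. This preserves the block structure and the numbers $\sigma_j$, $c_j$ and $\gamma_j$. When studying these numbers we may therefore assume that $D=I$ and $R=I$, and we do so in this subsection. Write $\eps=Lx$ and $O_i=H_i^\top H_i$. For $\hL=L_M(k)$,
\begin{equation}\label{eq:forms}
x^\top Sx=\sum_{i=0}^N\bigl(\|\eps_i\|^2+x_i^\top O_ix_i\bigr),\qquad
x^\top\hS x=\sum_{i\notin\cC}\|\eps_i\|^2+\sum_{i\in\cC}\|x_i\|^2.
\end{equation}
Define symmetric positive semidefinite matrices $X_i$ and $J_i$ by
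\begin{align*}
x_i^\top X_ix_i&=\min_{x_0,\dots,x_{i-1}}\Bigl(\sum_{l\le i}\|\eps_l\|^2+\sum_{l<i}x_l^\top O_lx_l\Bigr),\\
x_i^\top J_ix_i&=\min_{x_{i+1},\dots,x_N}\Bigl(\sum_{l>i}\|\eps_l\|^2+\sum_{l\ge i}x_l^\top O_lx_l\Bigr).
\end{align*}
In particular $X_0=I$ and $J_N=O_N$. The minimum of $x^\top Sx$ with $x_i$ fixed is $x_i^\top\Sigma_i^{-1}x_i$, and it splits into these two problems. Hence
\begin{equation}\label{eq:two}
\Sigma_i^{-1}=X_i+J_i.
\end{equation}
This is the classical two-filter formula \cite{Mayne,FP}; see \cite{ABBP} for an algebraic account. Performing each minimisation in two stages gives, for $1\le i\le N$,
\begin{align}
z^\top X_iz&=\min_y\bigl\{y^\top(X_{i-1}+O_{i-1})y+\|z-M_iy\|^2\bigr\},\label{eq:fw}\\
y^\top(J_{i-1}-O_{i-1})y&=\min_z\bigl\{\|z-M_iy\|^2+z^\top J_iz\bigr\}.\label{eq:bw}
\end{align}
For a given trajectory $x$, consider the amounts by which it fails to attain these minima:
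\begin{align*}
F_i&=x_{i-1}^\top(X_{i-1}+O_{i-1})x_{i-1}+\|\eps_i\|^2-x_i^\top X_ix_i,\\
G_i&=\|\eps_i\|^2+x_i^\top J_ix_i-x_{i-1}^\top(J_{i-1}-O_{i-1})x_{i-1}.
\end{align*}

\begin{lem}\label{lem:FG}
We have $F_i\ge0$, $G_i\ge0$ and
\begin{equation}\label{eq:tele}
x^\top Sx=\sum_{i=1}^NF_i+x_N^\top(X_N+O_N)x_N=\sum_{i=1}^NG_i+x_0^\top(I+J_0)x_0.
\end{equation}
Moreover, for $r>1$, $a=r-1$ and $b=1-1/r$,
\begin{align}
F_i&\ge(r^2-1)\,x_i^\top X_ix_i-2a\,x_i^\top\eps_i-a^2\|x_i\|^2,\label{eq:F}\\
G_i&\ge(1-r^{-2})\,x_i^\top J_ix_i+2b\,x_i^\top\eps_i-b^2\|x_i\|^2.\label{eq:G}
\end{align}
\end{lem}

\begin{proof}
Non-negativity follows from \eqref{eq:fw} and \eqref{eq:bw} with $y=x_{i-1}$ and $z=x_i$. Both sums in \eqref{eq:tele} telescope. For \eqref{eq:F}, use \eqref{eq:fw} with $y=x_{i-1}$ and $z=rx_i$, so that $z-M_iy=\eps_i+ax_i$. For \eqref{eq:G}, use \eqref{eq:bw} with $y=x_{i-1}$ and $z=x_i/r$, so that $z-M_iy=\eps_i-bx_i$.
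\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $\hL=L_M(k)$ with $1\le k\le N$, and let the matrices $M_i$ and $H_i$ be arbitrary. Then
\begin{equation}\label{eq:sig}
\theta(c_j)\le\sigma_j\le(1+\sqrt{\gamma_j})^2\quad(1\le j\le n),\qquad \sigma_1\le\frac1c,\qquad\sigma_n\ge1+\Gamma.
\end{equation}
Consequently
\begin{equation}\label{eq:new}
\lambda(\cP^{-1}\cA)\subset\cI\bigl(\theta(c),(1+\sqrt\Gamma)^2\bigr),
\end{equation}
and the negative eigenvalues $-t_j$ satisfy
\[
\omega(\lP,\theta(c_j))\le t_j\le\omega\bigl(\LP,(1+\sqrt{\gamma_j})^2\bigr),\qquad t_1\le\frac1c,\qquad t_n\ge\omega(\lP,1+\Gamma).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:saddle} it is enough to prove \eqref{eq:sig}, and we may take $D=I$ and $R=I$.

\emph{Step 1: a subspace.} Fix $j$. If $j>ms$, the vectors with $x_i=0$ for all $i\in\cC$ form a subspace of codimension at most $j-1$. On it $x^\top Sx\ge x^\top\hS x$ by \eqref{eq:forms}, so $\sigma_j\ge1$ by the Courant--Fischer theorem.

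Now let $j\le ms$. Let $V$ consist of those $x$ for which each $x_i$, $i\in\cC$, is orthogonal to the eigenvectors of $\Sigma_i$ with eigenvalue larger than $c_j$. Then $V$ has codimension at most $j-1$, and \eqref{eq:two} gives
\begin{equation}\label{eq:V}
x_i^\top(X_i+J_i)x_i\ge\|x_i\|^2/c_j\qquad(x\in V,\ i\in\cC).
\end{equation}

\emph{Step 2: the weights.} Let $r$, $f$ and $\tau$ correspond to $c_j$ through \eqref{eq:theta} and \eqref{eq:tau}. Put $a=r-1$, $b=1-1/r$, $e=f-1$ and
\[
\alpha=\frac1{1+r}\Bigl(1-\frac{ae}{2-f}\Bigr),\qquad\beta=1-\alpha.
\]
Direct calculation gives
\begin{equation}\label{eq:ab}
\beta b-\alpha a=\tau e,\qquad
\alpha-\frac1{1+r^2}=\frac{(r-1)\bigl[(1+r)^2-f(1+r+r^2)\bigr]}{(1+r)(1+r^2)(2-f)}\ge0.
\end{equation}
In particular $0<\alpha<1$. Let $\ell_1=\alpha(r^2-1)$ and $\ell_2=\beta(1-r^{-2})$. Then
\[
\ell_1-\ell_2=(1-r^{-2})\bigl(\alpha(1+r^2)-1\bigr)\ge0.
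\]
By the definition of $f$, either $f=r$ or the square bracket in \eqref{eq:ab} vanishes. In both cases $(\ell_1-\ell_2)(1-f/r)=0$. Since $1/c_j=(1-f/r)+(fr-1)$, it follows that
\begin{equation}\label{eq:K}
\begin{aligned}
\frac{\ell_2}{c_j}-\alpha a^2-\beta b^2
&=\bigl[\ell_1(1-f/r)-\alpha a^2\bigr]+\bigl[\ell_2(fr-1)-\beta b^2\bigr]\\
&=\alpha a(fb-2e)+\beta b(fa+2e)\\
&=fab+2\tau e^2=\tau(1+e^2).
\end{aligned}
\end{equation}
The last equality uses $fab=\tau f(2-f)=\tau(1-e^2)$.

\emph{Step 3: the lower bound.} Let $x\in V$ and $i\in\cC$. Add $\alpha$ times \eqref{eq:F} to $\beta$ times \eqref{eq:G}, and use $\ell_1\ge\ell_2$ and $X_i\succeq0$. With \eqref{eq:V}, \eqref{eq:ab} and \eqref{eq:K}, we obtain
\begin{align*}
\alpha F_i+\beta G_i
&\ge\ell_2\,x_i^\top(X_i+J_i)x_i-(\alpha a^2+\beta b^2)\|x_i\|^2+2\tau e\,x_i^\top\eps_i\\
&\ge\tau(1+e^2)\|x_i\|^2+2\tau e\,x_i^\top\eps_i\\
&=\tau\bigl(\|x_i\|^2-\|\eps_i\|^2+\|ex_i+\eps_i\|^2\bigr).
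\end{align*}
Sum over the cuts. By Lemma~\ref{lem:FG} and \eqref{eq:forms},
\[
x^\top Sx\ge\tau\sum_{i\in\cC}\bigl(\|x_i\|^2-\|\eps_i\|^2\bigr)
=\tau\bigl(x^\top\hS x-\|Lx\|^2\bigr)\ge\tau\bigl(x^\top\hS x-x^\top Sx\bigr).
\]
Thus $x^\top Sx\ge\frac{\tau}{1+\tau}\,x^\top\hS x$ on $V$, and the Courant--Fischer theorem gives $\sigma_j\ge\theta(c_j)$.

\emph{Step 4: the upper bound.} We have $x^\top Sx=\|\hL x-Ex\|^2+\|Hx\|^2$. The triangle inequality gives
\begin{equation}\label{eq:tri}
(x^\top Sx)^{1/2}\le(x^\top\hS x)^{1/2}+(x^\top Wx)^{1/2}.
\end{equation}
Applying this on the span of the first $j$ eigenvectors of $\hS^{-1}W$ yields $\sigma_j\le(1+\sqrt{\gamma_j})^2$.

\emph{Step 5: the converse bounds.} The symmetric matrix $\hL S^{-1}\hL^\top$ has eigenvalues $1/\sigma_j$. Its diagonal block at a cut $i$ is $\Sigma_i$, so $1/\sigma_1\ge c$.

Next, $\hS^{-1}W$ has an eigenvector $x$ for $\Gamma$ that is supported in a single group. Then $\hL x$ is supported in that group, while $Ex$ can be non-zero only at the first time of the next group. These two vectors are orthogonal, so $x^\top Sx=x^\top\hS x+x^\top Wx=(1+\Gamma)\,x^\top\hS x$.
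\end{proof}

\begin{remark}
The bound $(1+\sqrt\Gamma)^2$ is always within a factor of two of $\sigma_n$, and
\[
c\le1/\sigma_1\le1+2c+4c^2.
\]
For an individual problem, one of the estimates in \eqref{eq:oldS} may still be the better one. The two results combine at no cost, since Lemma~\ref{lem:saddle} allows
\[
\sigma_-=\max\{\theta(c),\phi_-\},\qquad\sigma_+=\min\{(1+\sqrt\Gamma)^2,\phi_+\}.
\]
The set $\cI(\sigma_-,\sigma_+)$ is always contained in \eqref{eq:old}, because $a\mapsto\sqrt{a^2+C}-a$ is decreasing for $C>0$.
\end{remark}

\begin{remark}
The bounds on individual eigenvalues show that a few poorly analysed directions produce only a few small eigenvalues. If just $q$ of the $c_j$ exceed a level $\bar c$, then at most $q$ eigenvalues of $\cP^{-1}\cA$ lie in $(-\omega(\lP,\theta(\bar c)),0)$. Note also that $c$ and $\Gamma$ are unchanged by invertible changes of the state variables at each time, whereas $\kappa(D)$ is not.
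\end{remark}

\section{Optimality of the bounds}\label{sec:opt}

We now show that, for $k\ge2$, no better function of $c$ alone can replace $\theta(c)$, and no better function of $\Gamma$ alone can replace $(1+\sqrt\Gamma)^2$.

Let $T_q$ be the $q\times q$ tridiagonal matrix with diagonal entries $f(r+1/r)$ and off-diagonal entries $-f$, for any $r>1$ and $f>0$. We use the standard formula
\begin{equation}\label{eq:T}
(T_q^{-1})_{jl}=\frac{r^{j-l}}{f(r-1/r)}\cdot\frac{(1-r^{-2j})(1-r^{-2(q+1-l)})}{1-r^{-2(q+1)}}\qquad(1\le j\le l\le q).
\end{equation}
In particular, each diagonal entry of $T_q^{-1}$ is strictly less than $1/(f(r-1/r))$.

\begin{theorem}\label{thm:opt}
Fix $k$ and numbers $\bar c,\bar\Gamma>0$, and consider all problems with $N\ge k$ and $\hL=L_M(k)$.
\begin{enumerate}
\item[(i)] If $k\ge2$, or if $k=1$ and $\bar c\ge\varpi$, the infimum of $\sigma_1$ over problems with $c\le\bar c$ is $\theta(\bar c)$.
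\item[(ii)] For every $k\ge1$, the supremum of $\sigma_n$ over problems with $\Gamma\le\bar\Gamma$ is $(1+\sqrt{\bar\Gamma})^2$.
\end{enumerate}
Both values are approached with $s\le2$, $p=1$ and $D=I$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives one inequality in each case, so it remains to construct examples.

(i) Let $r$ and $f$ correspond to $\bar c$ in Definition~\ref{def:theta}. First let $k\ge2$, and put
\[
h=(1-f/r)(fr-1)\ge0,\qquad\text{so that}\qquad 1+f^2+h=f(r+1/r).
\]
Take $N=mk+1$, $s=2$, $p=1$, $D=I$, $H_i=(0\ \ 1)$ and $R_i=\xi^{-2}$, where $\xi>0$ is large. Let
\[
M_i=\begin{pmatrix}\mu_i&0\\g_i&0\end{pmatrix},\qquad
(\mu_i,g_i)=\begin{cases}
(\xi,\sqrt h)&\text{if }i\equiv1\ (\mathrm{mod}\ k)\text{ and }i<N,\\
(f/\xi,0)&\text{if }i\in\cC,\\
(0,\sqrt{f^2+h})&\text{if }i=N,\\
(1,0)&\text{otherwise.}
\end{cases}
\]
Writing $x_i=(u_i,z_i)^\top$, we have
\[
x^\top Sx=u_0^2+(1+\xi^2)z_0^2+\sum_{i=1}^N\bigl[(u_i-\mu_iu_{i-1})^2+(z_i-g_iu_{i-1})^2+\xi^2z_i^2\bigr].
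\]
At a cut, $z_i$ is decoupled from all other variables and has posterior variance $1/(1+\xi^2)$. Put $w_l=u_{lk}$ for $0\le l\le m$. Minimising over all variables except the $w_l$ leaves
\[
w_0^2+\sum_{l=1}^m\frac{(w_l-fw_{l-1})^2}{1+(k-1)f^2/\xi^2}+\frac{\xi^2}{1+\xi^2}\Bigl(h\sum_{l=0}^mw_l^2+f^2w_m^2\Bigr).
\]
The matrix of this form is the inverse of the posterior covariance of $w$, and it tends to $T_{m+1}$ as $\xi\to\infty$. By \eqref{eq:T}, for each $m$ we have $c<\bar c$ once $\xi$ is large enough.

Now choose $z_i=0$ for all $i$. Choose $u_i=1$ for $i\in\{0\}\cup\cC$, $u_N=0$, and $u_i=\xi$ otherwise. For every $\xi$,
\[
\sigma_1\le\frac{x^\top Sx}{x^\top\hS x}=\frac{m\bigl((f-1)^2+h\bigr)+1+f^2+h}{m(1+h)+1+f^2+h}.
\]
As $m\to\infty$, the right-hand side tends to
\[
\frac{(f-1)^2+h}{1+h}=\frac{f(r-1)^2/r}{f(r+1/r)-f^2}=\theta(\bar c).
\]

If $k=1$ and $\bar c\ge\varpi$, then $f=r$. Take
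\begin{equation}\label{eq:scalar}
s=p=1,\quad D=I,\quad R=I,\quad M_i=r,\quad H_i=0\ \ (i<N),\quad H_N=r.
\end{equation}
Then $S=T_{N+1}$ and $\hS=I$, so $c<\bar c$. The Rayleigh quotient of the vector of ones tends to $(r-1)^2=\theta(\bar c)$ as $N\to\infty$.

(ii) Take $s=p=1$, $D=I$, $R=I$, $H=0$ and $N=mk$. For $k=1$, let $M_i=-g$ with $g=\sqrt{\bar\Gamma}$. For $k\ge2$, define $g>0$ by $g^2(1+(k-1)/\xi^2)=\bar\Gamma$. In this case let $M_i=\xi$ if $i\equiv1\pmod k$, $M_i=-g/\xi$ if $i\in\cC$, and $M_i=1$ otherwise. Then each non-zero row of $E\hL^{-1}$ has squared norm $\bar\Gamma$, and these rows have disjoint supports. Hence $\Gamma=\bar\Gamma$.

The vector equal to $1$ on $\{0\}\cup\cC$ and to $\xi$ elsewhere gives
\[
\sigma_n\ge\frac{1+m(1+g)^2}{1+m}.
\]
Let $m$ and $\xi$ tend to infinity.
\end{proof}

\begin{remark}
Take $\hPhi=\Phi/\lP$ in the examples for (i), and $\hPhi=\Phi/\LP$ in those for (ii). By Lemma~\ref{lem:saddle}, for $k\ge2$ each of the six endpoints in \eqref{eq:new} is then an eigenvalue or a limit of eigenvalues. Different examples are used for $c$ and for $\Gamma$, and we make no claim about bounds that depend on the two jointly.
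\end{remark}

\section{The choice of $\hL$}\label{sec:Lhat}

If the analysis error is controlled at all times, and not only at the cuts, we can quantify the effect of $k$ and treat other approximations $\hL$. Let
\[
c_*=\max_{1\le i\le N}\lambda_{\max}(Q_i^{-1}\Sigma_i),\qquad\rho=\sqrt{\frac{c_*}{1+c_*}}.
\]
The next lemma shows that bounded variances force analysis errors to decorrelate in time. Its proof adapts the Lyapunov argument familiar from the stability theory of the Kalman filter \cite{AM}.

\begin{lem}\label{lem:corr}
Let $\mathcal{T}\subset\{0,\dots,N\}$ be a set of times, any two of which differ by at least $k$. Then for all $x$,
\[
\sum_{i\in\mathcal{T}}x_i^\top\Sigma_i^{-1}x_i\le\frac{1+\rho^k}{1-\rho^k}\,x^\top Sx.
\]
\end{lem}

\begin{proof}
The statement is invariant under the scaling of Section~\ref{sec:info}, so let $D=I$ and $R=I$. Put $A_i=(I+J_i)^{-1}M_i$. The minimiser in \eqref{eq:bw} is $z=A_iy$, and hence
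\[
G_i=(x_i-A_ix_{i-1})^\top(I+J_i)(x_i-A_ix_{i-1}).
\]
Suppose that $x$ is a centred Gaussian vector with covariance $S^{-1}$. By \eqref{eq:tele}, $x_0$ and the vectors $x_i-A_ix_{i-1}$ are independent, and the latter have covariances $(I+J_i)^{-1}$. Therefore
\[
\Sigma_i=A_i\Sigma_{i-1}A_i^\top+(I+J_i)^{-1},\qquad (S^{-1})_{li}=A_l\cdots A_{i+1}\Sigma_i\quad(l>i).
\]
For $i\ge1$ we have $I\preceq c_*\Sigma_i^{-1}$, and $J_i\preceq\Sigma_i^{-1}$ by \eqref{eq:two}. Thus $(I+J_i)^{-1}\succeq\Sigma_i/(1+c_*)$, which gives $A_i\Sigma_{i-1}A_i^\top\preceq\rho^2\Sigma_i$. Equivalently, $\|\Sigma_i^{-1/2}A_i\Sigma_{i-1}^{1/2}\|\le\rho$. Multiplying these estimates, we obtain
\[
\|\Sigma_l^{-1/2}(S^{-1})_{li}\Sigma_i^{-1/2}\|\le\rho^{|l-i|}.
\]
The best constant in the lemma is the norm of the symmetric matrix with blocks $\Sigma_l^{-1/2}(S^{-1})_{li}\Sigma_i^{-1/2}$, for $l,i\in\mathcal{T}$. This norm is at most the largest row sum of the block norms, which is at most $1+2\sum_{q\ge1}\rho^{kq}$.
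\end{proof}

\begin{theorem}\label{thm:Lhat}
\begin{enumerate}
\item[(i)] If $\hL=L_M(k)$, then
\[
c\le\frac1{\sigma_1}\le1+c\,\frac{1+\rho^k}{1-\rho^k}\le1+c+\frac{4c(1+c_*)}{k}.
\]
\item[(ii)] Let $\hL$ be any invertible matrix. Define $E$, $W$ and $\Gamma$ by the formulas of Definition~\ref{def:cG}, and let $\delta=\|D^{-1/2}E\,\blk(\Sigma_0,\dots,\Sigma_N)^{1/2}\|$. Then
\[
\lambda(\cP^{-1}\cA)\subset\cI\Bigl(\bigl[1+\delta(\sqrt{c_*}+\sqrt{1+c_*})\bigr]^{-2},\ (1+\sqrt\Gamma)^2\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first inequality is in Theorem~\ref{thm:main}. In scaled variables, \eqref{eq:forms} gives
\[
x^\top\hS x\le x^\top Sx+c\sum_{i\in\cC}x_i^\top\Sigma_i^{-1}x_i,
\]
and the second inequality follows from Lemma~\ref{lem:corr}. For the third, note that
\[
\frac{1+\rho^k}{1-\rho^k}=\coth\Bigl(\frac k4\log(1+1/c_*)\Bigr),
\]
and use $\coth y\le1+1/y$ and $\log(1+1/c_*)\ge1/(1+c_*)$.

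(ii) We have $(1+\rho)/(1-\rho)=(\sqrt{c_*}+\sqrt{1+c_*})^2$. Lemma~\ref{lem:corr}, applied to the set of all times, gives
\[
\|D^{-1/2}\hL x\|\le\|D^{-1/2}Lx\|+\delta\Bigl(\sum_{i=0}^Nx_i^\top\Sigma_i^{-1}x_i\Bigr)^{1/2}
\le\bigl[1+\delta(\sqrt{c_*}+\sqrt{1+c_*})\bigr](x^\top Sx)^{1/2}.
\]
This bounds $\sigma_1$ from below. Inequality \eqref{eq:tri} holds for every $\hL$ and bounds $\sigma_n$ from above. Now apply Lemma~\ref{lem:saddle}.
\end{proof}

\begin{remark}
By (i), if $k\ge1+c_*$ then $1/(1+5c)\le\sigma_1\le1/c$. In the worst case, the middle bound in (i) is sharp up to its additive term $1$. To see this, use example \eqref{eq:scalar} with any $k$ and $r=\sqrt{1+1/\bar c}$. Then $c_*<\bar c$, and the part of $S^{-1}$ indexed by the cuts is a principal submatrix of $\hL S^{-1}\hL^\top$. Testing it with the vector of ones and using \eqref{eq:T} gives
\[
\liminf_{N\to\infty}\frac1{\sigma_1}\ge\bar c\,\frac{1+r^{-k}}{1-r^{-k}},\qquad\text{where } \frac1r=\sqrt{\frac{\bar c}{1+\bar c}}.
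\]
\end{remark}

\begin{remark}
Suppose that $\hL$ replaces each $M_i$ by some $\widehat M_i$, as in \cite{FG,PT}. Then
\[
\delta=\max_i\|Q_i^{-1/2}(M_i-\widehat M_i)\Sigma_{i-1}^{1/2}\|,
\]
so the lower bound in (ii) again involves only single-time covariances. For general $\hL$, however, $\Gamma$ is no longer a local quantity.
\end{remark}

\section{Long assimilation windows}\label{sec:long}

The bounds can be used without computing $S^{-1}$. In particular, the error covariance of any linear filter provides a bound for $c$.

\begin{prop}\label{prop:apriori}
Let $\hL=L_M(k)$.
\begin{enumerate}
\item[(i)] For arbitrary gains $K_i\in\mathbb{R}^{s\times p}$, define $\Pi_0=B$ and
\[
\Pi_{i+1}=(M_{i+1}-K_iH_i)\Pi_i(M_{i+1}-K_iH_i)^\top+K_iR_iK_i^\top+Q_{i+1}.
\]
Then $c\le c_*\le\max_{1\le i\le N}\lambda_{\max}(Q_i^{-1}\Pi_i)$.
\item[(ii)] If $\|Q_i^{-1/2}M_iQ_{i-1}^{1/2}\|\le\mu$ and $\|R_i^{-1/2}H_iQ_i^{1/2}\|\le\eta$ for all $i$, then
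\[
\Gamma\le\sum_{l=1}^k\mu^{2l}+\eta^2\Bigl(\sum_{l=0}^{k-1}\mu^l\Bigr)^2.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) In the linear Gaussian model, $\Pi_i$ is the error covariance of the estimate defined by $\hat x_0=x_b$ and $\hat x_{i+1}=M_{i+1}\hat x_i+K_i(y_i-H_i\hat x_i)$. The posterior mean has error covariance $\Sigma_i$, and this is minimal among all estimates. So $\Sigma_i\preceq\Pi_i$.

(ii) In scaled variables, $\Gamma\le\|E\hL^{-1}\|^2+\eta^2\|\hL^{-1}\|^2$. We have $\hL^{-1}=\sum_{l=0}^{k-1}(I-\hL)^l$ and $\|I-\hL\|\le\mu$. The non-zero block rows of $E\hL^{-1}$ have disjoint supports, and each consists of products of $1,2,\dots,k$ model matrices. Hence $\|E\hL^{-1}\|^2\le\sum_{l=1}^k\mu^{2l}$.
\end{proof}

\begin{cor}\label{cor:minres}
Let $\hL=L_M(k)$, and fix $\lP$ and $\LP$.
\begin{enumerate}
\item[(i)] In exact arithmetic, preconditioned MINRES reduces the $\cP^{-1}$-norm of the residual by a factor $\mathrm{tol}\in(0,1)$ within
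\[
C(1+c)(1+\sqrt\Gamma)\log(2/\mathrm{tol})
\]
iterations, where $C$ depends only on $\lP$ and $\LP$.
\item[(ii)] Over any family of problems, the moduli of the eigenvalues of $\cP^{-1}\cA$ are uniformly bounded above and away from zero if and only if $c$ and $\Gamma$ are bounded.
\item[(iii)] Fix $B$ and $k$, and let $M_i=M$, $H_i=H_0$, $R_i=R_0$ and, for $i\ge1$, $Q_i=Q$. Then the conditions in (ii) hold as $N\to\infty$ if and only if $(M,H_0)$ is detectable, that is, no eigenvector of $M$ with eigenvalue of modulus at least one lies in the kernel of $H_0$. If detectability fails, then $t_1=O(1/N)$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) By \eqref{eq:new}, the spectrum lies in $[-\mu_1,-\mu_2]\cup[\mu_3,\mu_4]$, where
\[
\mu_2=\omega(\lP,\theta(c)),\quad\mu_3=\lP,\quad\mu_4=\LP+\omega\bigl(\LP,(1+\sqrt\Gamma)^2\bigr),\quad\mu_1=\mu_2+\mu_4-\mu_3.
\]
The two intervals have equal length. By \cite[Theorem 4.14]{ESW}, the relative residual after $2l$ iterations is at most $2\bigl((\sqrt\chi-1)/(\sqrt\chi+1)\bigr)^l$, where $\chi=\mu_1\mu_4/(\mu_2\mu_3)$. Since $\mu_2\le1$, we have
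\[
\mu_1\le1+\mu_4,\qquad\mu_4\le(\LP+\sqrt{\LP})(1+\sqrt\Gamma),\qquad
\mu_2=\frac{\theta(c)}{1+\mu_2/\lP}\ge\frac{(1+2c)^{-2}}{1+1/\lP}.
\]
So $\sqrt\chi$ is at most a constant times $(1+c)(1+\sqrt\Gamma)$, and the claim follows.

(ii) This follows from \eqref{eq:new} and the bounds on $t_1$ and $t_n$ in Theorem~\ref{thm:main}.

(iii) Proposition~\ref{prop:apriori}(ii) bounds $\Gamma$ independently of $N$. If the pair is detectable, there is a $K$ for which $M-KH_0$ has spectral radius below one. With $K_i=K$ the matrices $\Pi_i$ are bounded, and hence so is $c$.

Otherwise, take a complex unit vector $v$ with $Mv=\zeta v$, $|\zeta|\ge1$ and $H_0v=0$. Let $q=mk$ be the last cut, and put
\[
x_i=\zeta^{i-q}\,\frac{\min\{i,q\}+1}{q+1}\,v.
\]
Then $Hx=0$ and $x_q=v$. Also $(Lx)_i=\zeta^{i-q}v/(q+1)$ for $i\le q$, and $(Lx)_i=0$ for $i>q$. Hence
\[
\frac{v^*Q^{-1}v}{c}\le v^*\Sigma_q^{-1}v\le x^*Sx\le\frac{\max\{\|B^{-1}\|,\|Q^{-1}\|\}}{q+1}.
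\]
Since $q>N-k$, we obtain $t_1\le1/c=O(1/N)$.
\end{proof}

We finish with two comparisons with \cite{TP}. The first is an unstable, partially observed model. Let $\mu>1$ and $k$ be fixed, and take $\hL=L_M(k)$, $\hPhi=\Phi$ and
\[
D=I,\qquad R=I,\qquad M_i=\mu\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H_i=(1\ \ 0).
\]
Consider a trajectory $x_i=M_ix_{i-1}$ with $\|x_0\|=1$ and $|H_Nx_N|=\mu^N$. It has $\|Lx\|=1$ and $\|\hL x\|\ge\mu^{mk}$, so $\Lambda_S\ge\mu^{2N}$ and $\lambda_L\le\mu^{-2mk}$. Moreover $\lambda_S\le1$ because $H$ has a non-trivial kernel, and $\Lambda_L\ge1$ because $\det(L\hL^{-1})=1$. The set \eqref{eq:old} therefore comes within $\mu^{-2(N-k)}$ of the origin and extends beyond $\mu^N$.

In contrast, the gain $K_i=(0,\mu)^\top$ gives $\Pi_i\preceq\operatorname{diag}(1+\mu^2+\mu^4,\,1+\mu^2)$. Proposition~\ref{prop:apriori} then yields
\[
c\le1+\mu^2+\mu^4,\qquad\Gamma\le\sum_{l=1}^k\mu^{2l}+\Bigl(\sum_{l=0}^{k-1}\mu^l\Bigr)^2.
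\]
The resulting enclosure \eqref{eq:new} and the MINRES bound are independent of $N$.

For the second comparison, suppose that $\|M_i\|\le1$ for all $i$, and apply our results with $D=I$ and $H=0$. Proposition~\ref{prop:apriori} with $K_i=0$ gives $c_*\le N+1$ and $\Gamma\le k$. By Theorems~\ref{thm:main} and \ref{thm:Lhat},
\[
\lambda\bigl(L_M^{-\top}L^\top LL_M^{-1}\bigr)\subset\left[\frac{k}{(N+2)(k+4N+4)},\ (1+\sqrt k)^2\right].
\]
The upper endpoint is that of \cite[Proposition 2]{TP}. No quantitative lower bound was obtained there.

\section{Conclusions}\label{sec:conc}

We have bounded the spectrum of the weak-constraint 4D-Var saddle point matrix under the block diagonal preconditioner with $\hL=L_M(k)$. In summary:
\begin{itemize}
\item The quantities $\kappa(D)$, $\lambda_L$, $\Lambda_L$, $\lambda_S$ and $\Lambda_S$ in the theorem of \cite{TP} can be replaced by a single-time variance ratio $c$ and a $k$-step growth factor $\Gamma$. No stability or observability assumption is needed.
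\item For $k\ge2$, the dependence of the endpoints on $c$, and separately on $\Gamma$, is optimal.
\item For covariance approximations of fixed quality, boundedness of $c$ and $\Gamma$ is necessary and sufficient for uniform spectral bounds. For time-invariant problems with fixed $k$, this is equivalent to detectability.
\end{itemize}
The results concern the linearised inner problem and the block diagonal preconditioner. We have not determined the optimal lower bound for $k=1$ and $c<\varpi$, and we do not know whether analysis error variances control the inexact constraint preconditioner in a similar way.

\end{document}
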